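# Optimal copy complexity of heralded cloning of noisy quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Producing $M$ more copies of an unknown $d$-dimensional state with small infidelity $\varepsilon$ takes $\Theta(Md^2/\varepsilon)$ input copies in the worst case. We determine how far this can be improved by a heralded cloner, which may declare failure and is judged only when it succeeds. Under a rank promise alone, heralding saves at most a constant factor. If instead every eigenvalue is at least $\eta/d$, for fixed $0<\eta<1$, the heralded copy complexity for $\varepsilon\le1/400$ is
$$\Theta\big(\min\{M^2/\varepsilon,\ M+d^2+d\ln(1/\varepsilon)\}\big).$$
In fixed dimension we also find the exact replication rate. For every nonuniform spectrum, the supremum of the output-to-input ratios attainable with vanishing error is $1/(1-d\,p_{\min})$. At ratios strictly between one and this value the success probability must decay exponentially, and we determine its optimal exponent when the spectrum is known.

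---

***Introduction—*** An unknown quantum state cannot be copied exactly [1], but many copies of it can be turned into a few more with small error. Werner found the optimal procedure for pure states [2]. For states of rank at most $r$, Jeon, Sohn, and Oh [3] and, independently, Fanizza, Grinko, Scharnhorst, and Spilecki [4] showed that $M$ additional copies cost $N=\Theta(Mrd/\varepsilon)$ inputs. The cloner attaining this bound also appears in Ref. [5]. Fei and Wang [6] then computed the optimal fidelity for nondegenerate full-rank spectra in fixed dimension when $(N+M)/N\to\gamma>1$. Its limit is always below one.

These results concern channels, which must return an output on every run. Allowing failure can change the picture. Linearly independent pure states can then be cloned exactly [7], and phase-covariant families can be cloned better [8] and even superreplicated [9]. For a completely unknown pure state, however, the option to fail gives no advantage [8,9]. For noisy qubits it is known to improve estimation, by discarding runs with small total spin [10].

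In this work, we determine what failure can buy when cloning mixed states with a completely unknown eigenbasis. Throughout, $d\ge2$, $N,M\ge1$, $K=N+M$, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. A *heralded cloner* is a completely positive, trace-nonincreasing map $\mathcal T$ from $N$ to $K$ qudits. It has *error at most $\varepsilon$* on a set of states if, for each $\rho$ in the set,
$$s(\rho):=\operatorname{Tr}\mathcal T(\rho^{\otimes N})>0,\qquad F\big(\rho^{\otimes K},\,\mathcal T(\rho^{\otimes N})/s(\rho)\big)\ge1-\varepsilon .$$
The *heralded copy complexity* is the least $N$ for which such a map exists. It counts the inputs of one run and puts no lower limit on the success probability $s$.

Our main theorem concerns $\mathcal D_\eta=\{\rho:\rho\ge\eta I/d\}$, the set of outputs of a depolarizing channel of strength $\eta$.

**Theorem 1.** *Fix $0<\eta<1$. For all $d\ge2$, $M\ge1$, and $0<\varepsilon\le1/400$, the heralded copy complexity of $\mathcal D_\eta$ is*
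$$N=\Theta\big(\min\{M^2/\varepsilon,\ M+d^2+d\ln(1/\varepsilon)\}\big),$$
*where the implied constants depend only on $\eta$.*

Under this promise, the product $M\cdot d^2\cdot\varepsilon^{-1}$ is replaced by at most a sum, in which the error enters logarithmically. The theorem also exhibits a jump. Fix $\eta$ and $\varepsilon$. While $N$ is below a small multiple of $d^2$, no heralded cloner can add more than $O(\sqrt N)$ copies. Once $N$ exceeds a large multiple of $d^2$, it can add $\Omega(N)$ copies. Multiplying $N$ by a constant thus raises the yield from order $d$ to order $d^2$.

***Heralded cloning without noise—*** We first show that a rank promise does not permit such an improvement.

**Theorem 2.** *Let $1\le r\le d$ and $0<\varepsilon\le1/10$. A heralded cloner with error at most $\varepsilon$ on all states of rank at most $r$ needs $N\ge Mrd/(24\varepsilon)$.*

The lower bounds in Refs. [3,4] average over the Young diagram of the input, whose distribution a heralded cloner can alter at will. We adapt the weight-raising argument of Ref. [3] so that it involves only the output diagram. The proof is in Supplemental Material (SM) Section S2.

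***Lower bound—*** Theorem 2 rests on detecting output weight outside the support of $\rho$. A full-rank state offers no such test, so the lower bound of Theorem 1 requires a different one.

*Proof sketch of lower bound.* The main case is $K\le10^{-6}d^2$. Take $\rho\propto P+\eta(I-P)$, where $P$ is an unknown projector of rank $\lfloor d/2\rfloor$. After symmetrization, the environment of the cloner carries representations of $\mathrm U(d)$ whose highest weights sum to $-M$. The output diagram typically has far fewer than $d$ rows and columns. A Casimir calculation then forces a coupling of order at least $dM$ between output and environment, across the two eigenspaces of $\rho$.

A detailed-balance identity, which survives heralding, converts this coupling into the mean of an observable on the output alone. That observable has norm $O(d\sqrt K)$ and mean zero in $\rho^{\otimes K}$. Hence $\sqrt\varepsilon=\Omega(M/\sqrt K)$. Two shorter arguments supply the terms $M$ and $d\ln(1/\varepsilon)$. The full proof is in SM Sections S2 and S5. ∎

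***Upper bound—*** The matching cloner transfers each irreducible block of its input to the output unchanged.

*Proof sketch of upper bound.* Suppose $M=kd$. Attaching $k$ columns of height $d$ to a Young diagram multiplies the corresponding block of a tensor power of $\rho$ by $(\det\rho)^k$. This factor is unknown, but it is the same for every diagram. Rejection sampling with state-independent probabilities therefore turns $\rho^{\otimes N}$ exactly into $\rho^{\otimes K}$ conditioned on its diagram having at least $k$ full columns. On $\mathcal D_\eta$, that event has probability at least $1-\varepsilon$ once
$$N\ge\eta^{-1}\big(3M+3d^2+2d\ln(1/\varepsilon)\big).\tag{1}$$
The other branch needs no heralding: it suffices to shuffle in $M$ maximally mixed states. See SM Section S3. ∎

For qubits the attached columns are singlets, as in the decomposition of Ref. [11]. The map between blocks is a special case of the Cartan channel of Ref. [6]. The improvement comes from the rejection step. Shuffling is borrowed from classical sample amplification [12].

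***Optimal replication rate—*** In fixed dimension, attaching columns achieves the exactly optimal rate. Let $\mathcal O_p$ be the set of states with spectrum $p_1\ge\dots\ge p_d\ge0$, and let $D$ denote relative entropy in nats.

**Theorem 3.** *Fix $d$, a nonuniform spectrum $p$, and $\gamma>1$. Let $N\to\infty$ with $K/N\to\gamma$, and put*
$$\gamma_*=\frac1{1-dp_d},\qquad q_i=\gamma p_i-\frac{\gamma-1}{d}.$$

*(a) If $\gamma<\gamma_*$, a heralded cloner depending only on $N,M,d$ has error $e^{-\Omega(N)}$ on all states with smallest eigenvalue at least $p_d$.*

*(b) If $\gamma>\gamma_*$, no sequence of heralded cloners has vanishing error on $\mathcal O_p$.*

*(c) If $\gamma<\gamma_*$, every sequence with vanishing error on $\mathcal O_p$ satisfies $\inf_{\rho\in\mathcal O_p}s(\rho)\le e^{-ND(q\|p)+o(N)}$. Some such sequence, depending on $p$, attains this exponent.*

For example, qubits with Bloch vector of length $b>0$ and unknown direction can be replicated at any rate below $1/b$, and at no rate above it. Part (c) shows that the gain lies in the size of a successful run. It does not reduce the expected number of copies consumed over repeated attempts.

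*Proof sketch.* Part (a) holds because the last row of the output diagram has length about $Kp_d$. For the converse, we compare the fidelity of two nearby states in $\mathcal O_p$ before and after cloning. This shows that the cloner must postselect on eigenbasis frequencies whose gaps are at least $\gamma$ times those of $p$. Such frequencies exist only if $\gamma\le\gamma_*$, and the most likely ones are $q$. See SM Section S4. ∎

***Conclusion—*** The bound $\Theta(Mrd/\varepsilon)$ survives arbitrary postselection. With a fixed amount of depolarizing noise, however, postselection permits replication at a rate above one with exponentially small error. We have not optimized the dependence on $\eta$ in Theorem 1 or treated the boundary case $\gamma=\gamma_*$. It would also be interesting to locate the jump at $N=\Theta(d^2)$ with a sharp constant.

---

# Supplemental Material

## S1. Review of representation theory

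Irreducible representations $(\varphi_\nu,\mathrm V_\nu)$ of $\mathrm U(d)$ are labeled by nonincreasing vectors $\nu\in\mathbb Z^d$. Write $|\nu|=\sum_i\nu_i$. For a partition $\mu$, let $\ell(\mu)$ be its number of rows and $d_\mu$ the dimension of its Specht module $\mathrm{Sp}_\mu$. We use the following standard facts; see Ref. [13] where no other source is given.

**(R1) Schur–Weyl duality.** For every $d\times d$ matrix $Z$,
$$Z^{\otimes n}\cong\bigoplus_{\lambda\vdash n,\ \ell(\lambda)\le d}I_{\mathrm{Sp}_\lambda}\otimes\varphi_\lambda(Z).$$
An operator commuting with all $U^{\otimes n}$ commutes with all $Z^{\otimes n}$. With $(k^d)=(k,\dots,k)$, we have $\varphi_{\lambda+(k^d)}(Z)\cong(\det Z)^k\varphi_\lambda(Z)$.

Let $\Pi_\lambda$ project onto the $\lambda$ summand. For $\rho\in\mathcal O_p$, set $\mathrm{SW}^n_p(\lambda)=\operatorname{Tr}\Pi_\lambda\rho^{\otimes n}$. For fixed $d$ and $p$ with $p_d>0$, uniformly in $\lambda$ [14],
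$$\mathrm{SW}^n_p(\lambda)=e^{-nD(\lambda/n\|p)+O(\ln n)}.\tag{S1}$$

**(R2) Random words** [15,16]. The Robinson–Schensted–Knuth shape $\mu$ of a word of $n$ independent letters with law $p$ has law $\mathrm{SW}_p^n$. The longest weakly increasing subsequence has length $\mu_1$. The largest union of $k$ strictly decreasing subsequences has as many letters as the first $k$ columns of $\mu$ have boxes. If $p$ is uniform on $l$ letters, then $\mathbb E\mu_1\le n/l+2\sqrt n$ [15, Theorem 5.2].

**(R3) Weights and tensor products.**

- If $\mu$ is a partition, every weight of $\mathrm V_\mu$ is nonnegative and majorized by $\mu$.
- If $\mathrm V_\lambda\subseteq\mathrm V_\mu\otimes\mathrm V_\nu$, then $\lambda-\nu$ is a weight of $\mathrm V_\mu$.
- The dual $\mathrm V_\mu^*$ has label $(-\mu_d,\dots,-\mu_1)$.
- $\mathrm V_\nu$ embeds in $(\mathbb C^d)^{\otimes n_+}\otimes(\mathbb C^{d*})^{\otimes n_-}$, where $n_\pm=\sum_i\max(\pm\nu_i,0)$.

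**(R4) The Casimir operator.** If $E_{ij}$ represents the matrix unit $|i\rangle\langle j|$ on $\mathrm V_\nu$, then $\sum_{ij}E_{ij}E_{ji}$ is the scalar
$$C_d(\nu)=\sum_i\nu_i(\nu_i+d+1-2i).$$
For a partition, this is $d|\nu|$ plus twice the sum of the contents (column minus row) of its boxes.

From now on $E_{ij}=\sum_{b=1}^K|i\rangle\langle j|_b$ acts on the output. Given $1\le l<d$, put $m=d-l$ and let $\sum'$ run over $i\le l<j$. Define
$$L={\sum}'E_{ji}E_{ij},\qquad R={\sum}'E_{ij}E_{ji}.$$
Under $\mathrm U(l)\times\mathrm U(m)$, the range of $\Pi_\mu$ splits into isotypic components labeled by partitions $\kappa,\kappa'\subseteq\mu$. We call these the *sectors* $(\mu,\kappa,\kappa')$. By (R4) and $[E_{ij},E_{ji}]=E_{ii}-E_{jj}$, both $L$ and $R$ are scalars on a sector:
$$L+R=C_d(\mu)-C_l(\kappa)-C_m(\kappa'),\qquad R-L=m|\kappa|-l|\kappa'|.\tag{S2}$$
The operators $E_{ij}$ with $i\le l<j$ transform as $\mathbb C^l\otimes\mathbb C^{m*}$. They therefore add one box to $\kappa$ and remove one from $\kappa'$. Their adjoints do the reverse.

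We also use the fact that fidelity at least $1-\varepsilon$ implies trace distance at most $\sqrt\varepsilon$.

## S2. Lower bound

We begin with a heralded form of the usual symmetry reduction (compare Ref. [3]).

**Lemma 1 (Symmetry reduction).** *A heralded cloner with error at most $\varepsilon$ on $\mathcal O_p$ can be replaced by a unitary-covariant one with the same guarantee. The new success probability on $\mathcal O_p$ is the Haar average of the old one. The new unnormalized output is a finite sum of operators $\operatorname{Tr}_{\mathrm V_\nu}\omega$, where*
$$\omega=J\varphi_\lambda(\rho)J^\dagger,\qquad J:\mathrm V_\lambda\to\Pi_\mu(\mathbb C^d)^{\otimes K}\otimes\mathrm V_\nu .$$
*Here $J$ is a nonzero intertwiner, $\lambda\vdash N$, $\mu\vdash K$, and $|\nu|=-M$.*

We call each such $\omega$ a *component*.

*Proof.* Average $U^{\dagger\otimes K}\mathcal T(U^{\otimes N}\cdot U^{\dagger\otimes N})U^{\otimes K}$ over Haar-random $U$, and permute the outputs at random. The new normalized output is a mixture, weighted by success probabilities, of states with fidelity at least $1-\varepsilon$ to $\rho^{\otimes K}$. Concavity of $F$ in one argument preserves the guarantee.

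The canonical purification of the Choi operator of the new map is an invariant vector. Hence the map has the form $\operatorname{Tr}_{\mathcal E}(W\cdot W^\dagger)$, where $\mathcal E$ is a finite-dimensional representation and $W$ is an intertwiner. Split the input space and $\mathcal E$ into orthogonal irreducible subspaces. The input $\rho^{\otimes N}$ is block diagonal, and the output commutes with every $\Pi_\mu$. This gives the stated sum. The action of scalar unitaries gives $N=K+|\nu|$. ∎

Our hard instances are the orbits of
$$\rho=\frac{P+x(I-P)}{l+xm},\qquad P=\sum_{i\le l}|i\rangle\langle i|,\qquad 0\le x<1.\tag{S3}$$
For $i\le l<j$ we have $|i\rangle\langle j|\rho=x\rho|i\rangle\langle j|$. Let $A_{ij}$ represent $|i\rangle\langle j|$ on $\mathrm V_\nu$. Since $J$ is an intertwiner, every component satisfies the detailed-balance identity
$$(E_{ij}+A_{ij})\,\omega=x\,\omega\,(E_{ij}+A_{ij})\qquad(i\le l<j).\tag{S4}$$

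Put $X=L-xR$. For an output operator $f$ that is a real scalar on each sector, define the Hermitian operator
$$\mathcal B(f)=fX+{\sum}'E_{ji}fE_{ij}-x{\sum}'E_{ij}fE_{ji}.$$
The next two lemmas, proved in Section S5, show that $\mathcal B(f)$ distinguishes the cloner's output from the target.

**Lemma 2 (Bias of a component).** *For the state (S3), $\operatorname{Tr}[\rho^{\otimes K}\mathcal B(f)]=0$. If $f\ge0$, $h$ is an integer with $5h\le l\le m$, and $\omega$ is a component with $\mu_1,\ell(\mu)\le h$, then*
$$\operatorname{Tr}[\omega\,\mathcal B(f)]\ge(1-x)(l-5h)M\,\operatorname{Tr}[\omega f].$$

**Lemma 3 (Size of the test).** *Let $l=\lfloor d/2\rfloor$ and $1\le h\le d/20$. Let $\Pi$ be the sum of the $\Pi_\mu$ with $\mu_1,\ell(\mu)\le h$. If $f=g(X)\Pi$ for a Lipschitz function $g:\mathbb R\to\mathbb R$, then*
$$\|\mathcal B(f)-2Xf\|\le2d^2K\operatorname{Lip}(g).$$

We also need a constraint on the inputs that a cloner accepts. Let $\mathcal T$ be covariant with error at most $\varepsilon$ on $\mathcal O_p$. Its acceptance operator $Y=\mathcal T^*(I)$ satisfies $0\le Y\le I$ and commutes with every $Z^{\otimes N}$. Let $\rho=\operatorname{diag}(p)$, and measure the *filtered state* $\tilde\rho=Y\rho^{\otimes N}/s$ in the standard basis. Let $w_i$ count the outcomes equal to $i$, and write $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ for the resulting law and expectation.

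**Lemma 4 (Accepted frequencies).** *Take any collection of disjoint pairs $(i,j)$ with $p_i>p_j$, and any $t\ge0$ with $e^{2t}p_j\le p_i$ for each pair. Then*
$$\tilde{\mathbb E}\,e^{-t\sum_{(i,j)}(w_i-w_j)}\le\Big[1-(1-e^{-t})\sum_{(i,j)}(p_i-e^tp_j)\Big]^K+4\sqrt\varepsilon .$$

*Proof.* Obtain $\rho'$ by rotating $\rho$ in each plane $(i,j)$. In that plane, the singular values of $\sqrt\rho\sqrt{\rho'}$ have product $p_ip_j$. As the angle goes from $0$ to $\pi/2$, the larger one moves continuously from $p_i$ to $\sqrt{p_ip_j}$. Choose the angle so that they are $p_ie^{-t}$ and $p_je^t$. Let $\Sigma$ be $\rho$ with these replacements.

Since $Y$ commutes with tensor powers, a singular value decomposition gives $\sqrt{F(\tilde\rho,\tilde\rho')}=\operatorname{Tr}[Y\Sigma^{\otimes N}]/s$. This is the left side of the claim. The root fidelity of the two targets is $(\operatorname{Tr}\Sigma)^K$, which is the first term on the right.

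We can write $\mathcal T=\mathcal N(\sqrt Y\cdot\sqrt Y)$ for a channel $\mathcal N$, and $\mathcal N$ cannot decrease fidelity. By the triangle inequality for the angle $\arccos\sqrt F$, the root fidelity of the two outputs exceeds that of the targets by at most $2\arcsin\sqrt\varepsilon\le4\sqrt\varepsilon$. ∎

### Proof of the lower bound in Theorem 1

Let $\mathcal T$ have error at most $\varepsilon\le1/400$ on $\mathcal D_\eta$. In Steps 1 and 2 we apply Lemma 1 to the state (S3) with $x=\eta$ and $l=\lfloor d/2\rfloor$. Its orbit lies in $\mathcal D_\eta$, and its largest eigenvalue satisfies $p_1\le3/d$ and $lp_1\ge1/3$.

**Step 1: if $K\le10^{-6}d^2$, then $K=\Omega(M^2/\varepsilon)$.** Here $d\ge1000$. Put $h=\lfloor d/20\rfloor$, so that $l-5h\ge d/5$. Take $\Pi$ as in Lemma 3, and write $\langle\cdot\rangle_0$ for expectation in $\rho^{\otimes K}$.

Let $t=h+1>d/20$. By (R2) and a union bound over monotone subsequences of length $t$,
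$$1-\langle\Pi\rangle_0\le2\binom Kt\binom{d+t-1}{t}\Big(\frac3d\Big)^t\le2\Big(\frac{6e^2K}{t^2}\Big)^t\le\frac14 .$$
Lemma 3 with $g(z)=z$, together with $\langle\mathcal B(X\Pi)\rangle_0=0$, gives $\langle X^2\Pi\rangle_0\le d^2K$. Now choose
$$g(z)=\max\Big\{0,\ 1-\frac{|z|}{4d\sqrt K}\Big\},\qquad f=g(X)\Pi .$$
Then $0\le f\le I$, and the second-moment bound gives $\langle f\rangle_0\ge\frac34-\frac14=\frac12$. Since $|zg(z)|\le d\sqrt K$, Lemma 3 gives $\|\mathcal B(f)\|\le3d\sqrt K$.

The normalized output $\sigma$ is within trace distance $\sqrt\varepsilon$ of $\rho^{\otimes K}$. Thus $\operatorname{Tr}[\sigma f]\ge1/4$ and $\operatorname{Tr}[\sigma\mathcal B(f)]\le6d\sqrt{K\varepsilon}$. Both $f$ and $\mathcal B(f)$ vanish outside $\Pi$, so we may sum Lemma 2 over the components. This yields
$$(1-\eta)\,\frac d5\,\frac M4\le6d\sqrt{K\varepsilon},\qquad\text{that is,}\qquad K\ge\frac{(1-\eta)^2M^2}{14400\,\varepsilon}.$$

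**Step 2: $K=O(N)$.** Apply Lemma 4 to the pairs $(i,l+i)$ for $i\le l$, with $t=t_0/N$ and $t_0=\min\{1,\frac12\ln(1/\eta)\}$. The left side is at least $e^{-1}$. Also $1-e^{-t}\ge t/2$ and $\eta e^t\le\sqrt\eta$. Therefore
$$e^{-2}<e^{-1}-4\sqrt\varepsilon\le\exp\Big(-\frac{t_0(1-\sqrt\eta)K}{6N}\Big),$$
and so $K\le12N/(t_0(1-\sqrt\eta))$.

**Step 3: $d\ln(1/\varepsilon)\le8K+O(d^2)$.** Here we use the original map $\mathcal T$. Put $a=\min\{2,1/\eta\}$. For $y\in\{1,a\}^d$, let $|y|=\sum_iy_i$. The state $\operatorname{diag}(y)/|y|$ lies in $\mathcal D_\eta$. Define
$$H(y)=\frac{\operatorname{Tr}\mathcal T(\operatorname{diag}(y)^{\otimes N})}{|y|^K},\qquad H_i(y)=\frac{\operatorname{Tr}[(I-|i\rangle\langle i|)^{\otimes K}\,\mathcal T(\operatorname{diag}(y)^{\otimes N})]}{(|y|-y_i)^K}.$$
The ratio $H_i/H$ is the probability that the normalized output contains no letter $i$, divided by the same probability for the target. The latter is at least $(\frac{d-1}{d+1})^K\ge e^{-4K/d}$. Hence
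$$|H_i/H-1|\le\zeta:=\sqrt\varepsilon\,e^{4K/d}.$$

Suppose $\zeta\le1/2$. Raising $y_i$ from $1$ to $a$ cannot decrease $H_i$, because $\mathcal T$ is positive and the denominator is unchanged. It therefore multiplies $H$ by at least $(1-\zeta)/(1+\zeta)\ge1-2\zeta$. Raising all $d$ coordinates in turn multiplies $H$ by exactly $a^{-M}$. Thus $1-2d\zeta\le1/a$, or
$$\zeta\ge\frac{1-1/a}{2d}.$$
This also holds when $\zeta>1/2$. Taking logarithms proves the claim.

**Combining the steps.** If $K\le10^{-6}d^2$, Step 1 applies. Otherwise $d^2=O(K)$ and $M\le K$, so Step 3 gives $K=\Omega(M+d^2+d\ln(1/\varepsilon))$. In both cases Step 2 transfers the bound from $K$ to $N$. ∎

### Proof of Theorem 2

Apply Lemma 1 to (S3) with $x=0$ and $l=\min\{r,\lfloor d/2\rfloor\}$. Let $Q_n$ project onto outputs with exactly $n$ qudits outside the range of $P$.

A vector $v$ in the range of a component is annihilated by $E_{ij}+A_{ij}$ for every $i$ and every $j>l$, since $|i\rangle\langle j|\rho=0$. Put $u=Q_0v$. Then $A_{jj}u=-Q_0E_{jj}v=0$ for $j>l$, and so $\sum_{i\le l}A_{ii}u=-Mu$. For $i\le l<j$ we have $A_{ij}u=-E_{ij}Q_1v$. Consequently,
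$$Mm\|u\|^2={\sum}'\langle u,[A_{ji},A_{ij}]u\rangle\le{\sum}'\|A_{ij}u\|^2=\langle Q_1v,LQ_1v\rangle .$$
On the range of $Q_1$ we have $\kappa'=(1)$, and $\mu/\kappa$ is a single box. By (S2), $L$ equals $l$ plus the content of that box. The right side is thus at most $(l+\mu_1)(\|v\|^2-\|u\|^2)$.

Summing over components, the normalized output satisfies
$$\operatorname{Tr}[\sigma\Pi_\mu Q_0]\le\theta(\mu_1)\operatorname{Tr}[\sigma\Pi_\mu],\qquad\theta(z)=\frac{z+l}{z+l+Mm}.$$
Measure $\mu$ and $Q_0$ on both $\sigma$ and the target. Monotonicity of fidelity and the Cauchy–Schwarz inequality give $1-\varepsilon\le\mathbb E\,\theta(\mu_1)$, where $\mu\sim\mathrm{SW}^K_p$. Since $\theta$ is increasing and concave, (R2) bounds this by $\theta(K/l+2\sqrt K)$.

Set $S=Mlm$, which is at least $\max\{M,l^2,Mrd/6\}$. Rearranging gives
$$\frac{\varepsilon}{1-\varepsilon}\ge\frac{S}{(\sqrt K+l)^2}\ge\frac S{2N+4S}.$$
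Hence $N\ge\frac S2(\varepsilon^{-1}-5)\ge Mrd/(24\varepsilon)$. ∎

## S3. Upper bound

Put $k=\lceil M/d\rceil$ and $K'=N+kd$. Let $\mathcal A$ be a nonempty set of partitions $\mu\vdash K'$ with $d$ rows and $\mu_d\ge k$. Define $b_\mu=d_\mu/d_{\mu-(k^d)}$ and $b_*=\max_{\mu\in\mathcal A}b_\mu$. The *column cloner* acts as follows.

1. Measure the input diagram $\lambda$, discard $\mathrm{Sp}_\lambda$, and set $\mu=\lambda+(k^d)$.
2. If $\mu\in\mathcal A$, accept with probability $b_\mu/b_*$. In all other cases declare failure.
3. Identify $\mathrm V_\lambda$ with $\mathrm V_\mu$ by (R1), adjoin the maximally mixed state on $\mathrm{Sp}_\mu$, and invert the Schur transform.
4. Discard $K'-K$ qudits.

**Lemma 5.** *On a full-rank state with spectrum $p$, the column cloner has positive success probability and fidelity at least $\mathrm{SW}^{K'}_p(\mathcal A)$.*

*Proof.* Put $\Pi_{\mathcal A}=\sum_{\mu\in\mathcal A}\Pi_\mu$. By (R1), the unnormalized state after step 3 is
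$$\frac1{b_*}\bigoplus_{\mu\in\mathcal A}I_{\mathrm{Sp}_\mu}\otimes\varphi_{\mu-(k^d)}(\rho)=\frac{\Pi_{\mathcal A}\,\rho^{\otimes K'}}{b_*(\det\rho)^k}.$$
Once normalized, it has fidelity $\operatorname{Tr}\Pi_{\mathcal A}\rho^{\otimes K'}$ with $\rho^{\otimes K'}$. Step 4 cannot lower the fidelity. ∎

**Lemma 6 (Full columns).** *For $\mu\sim\mathrm{SW}^n_p$ with $p_d>0$, and $k\ge1$,*
$$\Pr[\mu_d<k]\le\binom{k+d-2}{d-1}\Pr\big[\mathrm{Bin}(n,p_d)\le k+d-2\big].$$

*Proof.* We use the standard last-passage recursion. Extend the random word of (R2) indefinitely. For $1\le a\le k$ and $1\le i\le d$, let $T(a,i)$ be the first position after $\max\{T(a-1,i),T(a,i-1)\}$ that holds the letter $d+1-i$. Here $T=0$ if either argument is zero.

If $T(k,d)\le n$, these positions form $k$ disjoint strictly decreasing subsequences of length $d$. Then $\mu_d\ge k$ by (R2).

Otherwise, follow the maximizing predecessors back from $(k,d)$ to $(1,1)$. This gives a lattice path whose $k+d-1$ letters, matched greedily, are not completed by position $n$. There are $\binom{k+d-2}{d-1}$ paths. For a fixed path, each position advances the matching with conditional probability at least $p_d$. A union bound finishes the proof. ∎

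### Proof of the upper bound in Theorem 1

Take $\mathcal A=\{\mu:\mu_d\ge k\}$. Markov's inequality gives $\Pr[\mathrm{Bin}(n,p_d)\le j]\le2^je^{-np_d/2}$. By Lemmas 5 and 6, the error on $\mathcal D_\eta$ is at most
$$4^{k+d-2}e^{-\eta K'/(2d)}\le4^{M/d+d}e^{-\eta N/(2d)}.$$
This is at most $\varepsilon$ under condition (1).

For the other branch, place $M$ maximally mixed qudits at a uniformly random set $S$ of output positions, and place the inputs elsewhere. The output is $\rho^{\otimes K}\Lambda$, where $\Lambda=\mathbb E_S\prod_{b\in S}(d\rho_b)^{-1}$ commutes with $\rho^{\otimes K}$ and $\langle\Lambda\rangle_0=1$. Hölder's inequality gives $F=\langle\sqrt\Lambda\rangle_0^2\ge1/\langle\Lambda^2\rangle_0$.

Let $S'$ be an independent copy of $S$. It contains any $j$ given positions with probability at most $(M/K)^j$. Therefore
$$\langle\Lambda^2\rangle_0=\mathbb E\Big(\frac{\operatorname{Tr}\rho^{-1}}{d^2}\Big)^{|S\cap S'|}\le\mathbb E\,(1+\eta^{-1})^{|S\cap S'|}\le\Big(1+\frac M{\eta K}\Big)^M .$$
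Thus $F\ge1-M^2/(\eta K)$, and $N\ge M^2/(\eta\varepsilon)$ suffices. ∎

## S4. Optimal replication rate

*Proof of Theorem 3.* **Achievability.** Suppose $1<\gamma<\gamma_*$. Then
$$\frac k{K'}\to\frac{\gamma-1}{d\gamma}<p_d .$$
With $n=K'$, the binomial probability in Lemma 6 is exponentially small, while its prefactor is polynomial in $N$. The bound only improves if the smallest eigenvalue increases. Lemma 5 with $\mathcal A=\{\mu:\mu_d\ge k\}$ proves (a).

For (c), take instead $\mathcal A=\{\mu:\|\mu/K'-p\|_\infty\le K'^{-1/3}\}$. For large $N$, all its elements have $\mu_d\ge k$. By (S1) and Pinsker's inequality its probability tends to one, so the error vanishes.

Let $\mu^*$ attain $b_*$. The input diagram $\lambda^*=\mu^*-(k^d)$ is always accepted, and $\lambda^*/N\to q$. By (S1),
$$s\ge\mathrm{SW}_p^N(\lambda^*)=e^{-ND(q\|p)+o(N)}.$$

**Converse.** Take any sequence with vanishing error on $\mathcal O_p$, and make it covariant by Lemma 1. This does not lower its worst-case success probability.

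Fix a pair with $p_i>p_j$, and fix $\tau,\delta>0$. Lemma 4 with $t=\tau/N$ gives
$$\limsup_{N\to\infty}\tilde{\mathbb E}\,e^{-\tau(w_i-w_j)/N}\le e^{-\tau\gamma(p_i-p_j)}.$$
By Markov's inequality,
$$\limsup_{N\to\infty}\tilde{\mathbb P}\Big[\frac{w_i-w_j}N\le\gamma(p_i-p_j)-\delta\Big]\le e^{-\tau\delta}.$$
Since $\tau$ is arbitrary, this probability tends to zero.

There are at most $(N+1)^d$ count vectors. Letting $\delta$ decrease slowly with $N$, we can therefore choose count vectors $w^{(N)}$ with $\tilde{\mathbb P}[w^{(N)}]\ge\frac12(N+1)^{-d}$ such that every limit point $v$ of $w^{(N)}/N$ satisfies
$$v_i-v_j\ge\gamma(p_i-p_j)\qquad\text{whenever }p_i>p_j.\tag{S5}$$
Because $v$ is a probability vector, (S5) implies $v_i\ge\gamma(p_i-p_d)$ for all $i$. Summing gives $1\ge\gamma(1-dp_d)$, which proves (b).

Now let $\gamma<\gamma_*$, so that $p$ and $q$ are strictly positive. Since $Y\le I$, the quantity $s\,\tilde{\mathbb P}[w]$ is at most the multinomial probability of $w$, and hence at most $e^{-ND(w/N\|p)}$. It remains to show that (S5) implies $D(v\|p)\ge D(q\|p)$.

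Put $z=v-q$ and $\alpha_i=\ln(q_i/p_i)$. Since $\sum_iz_i=0$,
$$D(v\|p)-D(q\|p)=D(v\|q)+\frac1d\sum_{i<j}(z_i-z_j)(\alpha_i-\alpha_j).$$
If $p_i=p_j$, then $\alpha_i=\alpha_j$. If $p_i>p_j$, then $\alpha_i>\alpha_j$, and $z_i\ge z_j$ by (S5). Every term is nonnegative, which proves (c). ∎

## S5. Proof of technical lemmas

### Proof of Lemma 2

We first express the bias as a coupling between output and environment. We then bound the total coupling from below, and its part within the two eigenspaces of $\rho$ from above.

**Reduction to a coupling.** Write $\{\cdot,\cdot\}$ for the anticommutator. Since $f$ commutes with $R$,
$$\mathcal B(f)={\sum}'\big(\{f,E_{ji}\}E_{ij}-xE_{ij}\{f,E_{ji}\}\big).$$
Each summand has mean zero in $\rho^{\otimes K}$, because $E_{ij}\rho^{\otimes K}=x\rho^{\otimes K}E_{ij}$. This proves the first claim.

Write $\langle O\rangle=\operatorname{Tr}[\omega O]$. An output operator $O$ commutes with $A_{ij}$, so (S4) gives
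$$\langle OE_{ij}-xE_{ij}O\rangle=-(1-x)\langle OA_{ij}\rangle\qquad(i\le l<j).$$
Hence $\langle\mathcal B(f)\rangle=(1-x)\langle\{f,Z\}\rangle$, where $Z=-\sum'E_{ji}A_{ij}$. The left side is real, so we may replace $Z$ by $(Z+Z^\dagger)/2$.

Let $\Gamma=-\sum_{i,j=1}^dE_{ij}A_{ji}$. Let $\Gamma_0$ be the part of this sum with $i,j\le l$ or $i,j>l$. Then $Z+Z^\dagger=\Gamma-\Gamma_0$. By (R4), $\Gamma$ acts on the range of $J$ as the scalar
$$c=\tfrac12\big(C_d(\mu)+C_d(\nu)-C_d(\lambda)\big).$$
The operator $\Gamma_0$ preserves the output sectors, so it commutes with $f$. We obtain
$$\langle\mathcal B(f)\rangle=(1-x)\big\langle f^{1/2}(c-\Gamma_0)f^{1/2}\big\rangle .\tag{S6}$$
Take $n_\pm$ as in (R3). Then $n_-=n_++M$.

**The total coupling.** We have $\mathrm V_\nu\subseteq\mathrm V_\lambda\otimes\mathrm V_\mu^*$, and the weights of $\mathrm V_\lambda$ are nonnegative. By (R3), $\nu_i\ge-\mu_{d+1-i}$. Thus $\nu_i$ can be negative only for $i>d-h$.

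Also by (R3), $\xi=\lambda-\nu$ is a weight of $\mathrm V_\mu$. It satisfies $0\le\xi_i\le h$, and $\xi_i\ge-\nu_i$ because $\lambda_i\ge0$. Expanding $C_d(\nu+\xi)$ and summing by parts gives
$$c=\frac12\sum_i(\mu_i^2-\xi_i^2)+\sum_{t=1}^{d-1}\sum_{i>t}(\xi_i-\mu_i)-\sum_i\nu_i\xi_i .$$
Majorization makes the first sum nonnegative, and also each inner sum in the second term. For $h\le t\le d-h$, that inner sum equals $\sum_{i>t}\xi_i$, which is at least $n_-$. Finally, $\sum_i\nu_i\xi_i\le hn_+\le hn_-$. Therefore
$$c\ge(d-3h)\,n_- .\tag{S7}$$

**The coupling within eigenspaces.** Embed $\mathrm V_\nu$ in $(\mathbb C^d)^{\otimes n_+}\otimes(\mathbb C^{d*})^{\otimes n_-}$. Then $\Gamma_0$ is the restriction of a sum with one term for each tensor factor. Each term is a direct sum over the two index blocks, of sizes $n=l$ and $n=m$.

Consider one block and an irreducible representation $\kappa\subseteq\mu$ of $\mathrm U(n)$ in the output. Apply (R4) for $\mathrm U(n)$, and let $e_t$ be the $t$-th unit vector.

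- For a factor $\mathbb C^d$, the eigenvalue on the summand $\kappa+e_t$ is $\frac12(C_n(\kappa)+n-C_n(\kappa+e_t))=t-1-\kappa_t$. This is at most $h$, since $t\le\ell(\kappa)+1$.
- For a factor $\mathbb C^{d*}$, the eigenvalue on the summand $\kappa-e_t$ is $\frac12(C_n(\kappa)+n-C_n(\kappa-e_t))=\kappa_t+n-t$. This is at most $h+m$.

It follows that, on $\Pi_\mu(\mathbb C^d)^{\otimes K}\otimes\mathrm V_\nu$,
$$\Gamma_0\le hn_++(h+m)n_-\le(m+2h)\,n_- .\tag{S8}$$
By (S7) and (S8), $c-\Gamma_0\ge(l-5h)n_-\ge(l-5h)M$. Substituting in (S6) completes the proof. ∎

### Proof of Lemma 3

We work within the range of $\Pi$, since both operators vanish on its complement. Moving one box between $\kappa$ and $\kappa'$ changes $R-L$ by $\pm d$, by (S2). All contents have absolute value at most $h$, so the same move changes $L+R$ by at most $|m-l|+4h\le d$. Since
$$X=\frac{1-x}2(L+R)-\frac{1+x}2(R-L),$$
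the value of $X$ changes by at most $d$.

The operator $\mathcal B(f)$ commutes with $\mathrm U(l)\times\mathrm U(m)$ and with each $\Pi_\mu$, so it preserves every sector. On a sector where $X=z$,
$$\mathcal B(f)-2Xf={\sum}'E_{ji}\big(f-g(z)\big)E_{ij}-x{\sum}'E_{ij}\big(f-g(z)\big)E_{ji}.$$
The middle factors act on neighboring sectors, where they have norm at most $d\operatorname{Lip}(g)$. The expectation of this Hermitian operator in a unit vector of the sector is therefore at most $d\operatorname{Lip}(g)(L+xR)$ in absolute value. Finally,
$$L+xR\le C_d(\mu)\le K(d+2h)\le2dK,$$
which proves the lemma. ∎
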